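# The Cancellation Gap: Matching Bounds for Anisotropy-Induced Plasticity Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ill-conditioned weights have been proposed as a reason why trained networks adapt slowly. For a two-layer linear classifier under projected gradient flow, Kastner et al. (2026) proved a logarithmic lower bound on adaptation time, assuming that the task must populate a hidden subspace that is weak in both layers. We determine the worst-case adaptation time in this model up to constant factors, for every initialization and width, when inputs are bounded. It is of order $\log(3/\nu^2)$, where the *cancellation gap* $\nu$ measures how nearly a forward feature can cancel a backward feature. The lower bound needs no weak subspace and also holds for unbounded inputs. We deduce that training makes adaptation time grow linearly with the age of the network, and find a sharp condition under which SingularClip prevents this.

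## 1 Introduction

A network that has been trained for a long time can be a worse starting point for a new task than a fresh one (Lyle et al., 2023; Dohare et al., 2024). A theory of this loss of plasticity should say which weights are slow to adapt, and by how much.

Kastner et al. (2026) attribute the slowdown to anisotropy in the singular values of the weights. Their main theorem concerns two-layer linear networks. If a task requires mass in a hidden subspace on which both layers are small, it shows that the time to solve the task is at least logarithmic in the inverse of the initial mass. The theorem gives no upper bound, and it does not apply when the two layers have no common weak subspace. It also takes the anisotropy as given, and does not show that their remedy, SingularClip, restores fast adaptation.

In this work, we resolve these points in the same model. We introduce a quantity $\nu(W)$ that depends only on the weights, and prove that
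$$
\sup_{\text{tasks}}\ (\text{time to solve the task from } W)\ \asymp\ \log\frac{3}{\nu(W)^2}
$$
for every $W$, with constants independent of the width. In particular, every task is eventually solved if and only if $\nu(W)>0$. The lower bound is witnessed by a rank-one teacher that the network can represent exactly. It gives a bound in terms of condition numbers with no alignment hypothesis.

We then follow $\nu$ during training. On any task for which the norm constraint is active, it decays exponentially. SingularClip returns it to a constant when the two layers differ enough in shape.

Section 2 reviews known sources of slow adaptation, and Section 3 explains the role of cancellation. Section 4 states the main theorem and its consequences. Section 5 treats SingularClip, Section 6 gives examples, and Section 7 discusses related work. All proofs are in the appendices.

## 2 Mechanisms of Slow Adaptation

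Three properties of the weights have been used to bound the training time of two-layer linear networks.

**Weak subspaces.** Gradient flow increases the mass in a hidden subspace at most exponentially fast. This is the source of the lower bound of Kastner et al. (2026).

**Small initialization.** Small weights leave the origin on a logarithmic timescale (Saxe et al., 2014). Ye and Du (2021) prove logarithmic convergence time for matrix factorization from small random weights. Martin et al. (2026) describe this timescale for whitened inputs and isotropic imbalance.

**Imbalance.** Unconstrained gradient flow conserves $W_1W_1^\top-W_2^\top W_2$ (Arora et al., 2018; Du et al., 2018). For the squared loss, Min et al. (2021) prove exponential convergence at a rate proportional to an effective level of imbalance. The resulting time bound is inversely proportional to that level. Under projection, the imbalance is no longer conserved and can decay to zero.

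## 3 Cancellation Between Layers

Consider logits $W_2W_1x$, a unit input direction $v$, and a unit contrast $u$ between classes. The first layer produces the forward feature $a=W_1v$, and the second produces the backward feature $b=W_2^\top u$. The response of the network is
$$
u^\top W_2W_1v=\langle a,b\rangle=\tfrac14\big(\|a+b\|^2-\|a-b\|^2\big).
$$
A large positive response therefore requires $\|a+b\|$ to be large. Suppose for intuition that the gradient with respect to $W_2W_1$ stayed equal to $-uv^\top$, and ignore the projection. Then $\dot a=b$ and $\dot b=a$, so learning takes time about $\log(1/\|a+b\|)$. This time is long when both features are small, as under anisotropy. It is also long when two large features nearly cancel.

Two obstacles separate this picture from a theorem. First, the true gradient rotates during training, so a teacher aimed at the initial cancelling pair need not stay aimed at it. We transport the pair along the flow, and use Brouwer's fixed point theorem to find a teacher aimed at its final position. Second, a trajectory may pass many saddles, and the gap may shrink while it waits at each one. We bound every wait in terms of the current gap, and bound the number of waits uniformly over tasks and initializations.

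## 4 Theoretical Analysis of Adaptation Time

We use the model of Kastner et al. (2026). The input $x\in\mathbb R^d$ has $\mathbb E\|x\|^2<\infty$ and $\Sigma=\mathbb E[xx^\top]\succ0$. There are $K\ge2$ classes, and the weights lie in
$$
\mathcal M=\{(W_1,W_2)\in\mathbb R^{r\times d}\times\mathbb R^{K\times r}:\ \|W_1\|_F=\|W_2\|_F=1\}.
$$
A task is given by a teacher $p^*$, which may be any measurable map from inputs to class probabilities. The loss $L(W)$ is the expected cross-entropy between $p^*(x)$ and $\mathrm{softmax}(W_2W_1x)$. The weights follow the projected gradient flow
$$
\dot W_i=-\nabla_{W_i}L+\langle\nabla_{W_i}L,W_i\rangle W_i,\qquad i=1,2.
$$

We say that $W$ *solves* the task if $L(W)\le\min_{\mathcal M}L+\delta$. Let $T_\delta(W,p^*)\in[0,\infty]$ be the first time at which the flow started from $W$ solves it. Write
$$
T^*_\delta(W)=\sup_{p^*}T_\delta(W,p^*),\qquad \Lambda=\sqrt2\,\sup_{\|v\|=1}\mathbb E|v^\top x|.
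$$

**Definition 4.1.** The *cancellation gap* of $W\in\mathcal M$ is
$$
\nu(W)=\min\big\{\|W_1v+W_2^\top u\|:\ \|v\|=\|u\|=1,\ \mathbf 1^\top u=0\big\}.
$$

The constraint $\mathbf 1^\top u=0$ removes the direction that the softmax ignores. Choosing the sign of $u$ shows that $\nu\le\sqrt2$, so $\log(3/\nu^2)\ge\log(3/2)$. We set this logarithm to $\infty$ when $\nu=0$.

**Theorem 4.2.** *The following hold for every width $r$ and every $W\in\mathcal M$.*

*(i) There is a teacher $p^*(x)=\mathrm{softmax}(uv^\top x)$, with $\|u\|=\|v\|=1$ and $\mathbf 1^\top u=0$, such that*
$$
T_\delta(W,p^*)\ \ge\ \frac1{4\Lambda}\log\frac3{\nu(W)^2}\qquad\text{for all }0<\delta<\delta_0 .
$$
*Here $\delta_0>0$ depends only on $K$ and the law of $x$.*

*(ii) If $x$ is bounded, then for every $\delta>0$ and every teacher $p^*$,*
$$
T_\delta(W,p^*)\ \le\ C_\delta\log\frac3{\nu(W)^2}.
$$
*Here $C_\delta<\infty$ depends only on $\delta$, $K$ and the law of $x$.*

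*In particular, for bounded inputs and $\delta<\delta_0$, we have $T^*_\delta(W)\asymp\log(3/\nu(W)^2)$ uniformly in $r$ and $W$.*

We next compare this with the earlier bound. For a subspace $\mathcal U\subseteq\mathbb R^r$ with orthogonal projector $P$, Kastner et al. define $M_{\mathcal U}(W)=\|PW_1\|_F^2+\|W_2P\|_F^2$. They assume:

> **(H)** Every solution of the task has $M_{\mathcal U}\ge m>0$.

Their theorem follows from the estimate $T\ge\frac1{4A}\log(m/M_{\mathcal U}(W))$, where $A=\sqrt2\,\mathbb E\|x\|$. Its condition-number form also requires $\mathcal U$ to be the smallest singular subspace of both layers.

**Proposition 4.3.** *Let $W\in\mathcal M$.*

*(a) If $p^*$ satisfies (H), then $T_\delta(W,p^*)\ge\frac1{4\Lambda}\log(m/M_{\mathcal U}(W))$.*

*(b) If some task satisfies (H), then $\nu(W)^2\le2M_{\mathcal U}(W)$.*

*(c) Let $\kappa_1$ and $\kappa_2$ be the condition numbers of $W_1$ and of the restriction of $W_2^\top$ to $\mathbf 1^\perp$. Then $\nu(W)\le\kappa_1^{-1}+\kappa_2^{-1}$. Hence, for $\delta<\delta_0$,*
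$$
T^*_\delta(W)\ \ge\ \frac1{2\Lambda}\log\Big(\frac{\sqrt3}2\min(\kappa_1,\kappa_2)\Big).
$$

Part (a) is the earlier estimate with a better constant. We always have $\Lambda\le A$, and $\Lambda\le A/\sqrt d$ for inputs uniform on a sphere. Part (b) shows that a weak subspace is one way of having a small gap. Part (c) removes both (H) and the alignment hypothesis, with the bound now holding for the worst task.

Training itself closes the gap. We say that the norm constraint is *active* for a task if the loss, as a function of the end-to-end matrix, has nonzero gradient at its minimizer over the unit nuclear-norm ball. An example is the teacher $\mathrm{softmax}(Yx)$ with $\mathbf 1^\top Y=0$ and $\|Y\|_{\rm nuc}>1$.

**Corollary 4.4.** *Let $x$ be bounded, $0<\delta<\delta_0$ and $\nu(W(0))>0$. Train for time $\tau$ on a task whose norm constraint is active. Then, as $\tau\to\infty$,*
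$$
T^*_\delta(W(\tau))=\Theta(\tau).
$$
*Let $k$ be the multiplicity of the top singular value of the nonzero gradient above. Then $T_\delta(W(\tau),p^*)=\Theta(\tau)$ for every fixed task $p^*$ whose solutions all have centered end-to-end matrix of rank greater than $k$.*

Here centering means projecting the logits onto $\mathbf 1^\perp$. The implied constants may depend on $W(0)$, the tasks and $\delta$.

## 5 SingularClip: Restoring the Gap

SingularClip clips the singular values of each layer to $[1/c,c]$, where $c\ge1$. To remain in $\mathcal M$, we then rescale each layer to unit Frobenius norm, and call the result $\widehat W$. Let $p\ge q$ be the two numbers $\min(r,d)$ and $\min(r,K)$, in decreasing order. Define
$$
\nu_c=\frac1{\sqrt{c^2+q-1}}-\frac1{\sqrt{1+(p-1)/c^2}}.
$$
This is positive exactly when $p-1>c^2(c^2+q-2)$.

**Proposition 5.1.** *If $\nu_c>0$, then $\nu(\widehat W)\ge\nu_c$ for every $W\in\mathcal M$. If $\nu_c<0$ and $q\ge2$, then $\nu(\widehat W)=0$ for some $W\in\mathcal M$ whose layers have full rank.*

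Suppose that inputs are bounded, that $\nu_c>0$, and that we clip before each task. By Theorem 4.2(ii), every task in every sequence is then solved within time $C_\delta\log(3/\nu_c^2)$, regardless of the age of the network. In the second case of the proposition, Theorem 4.2(i) gives a freshly clipped network that never solves some rank-one task.

## 6 Examples

**Perfect conditioning without plasticity.** Let $d=r=K$ and $W_1=W_2=I/\sqrt K$. Both condition numbers equal one, but $v=-u$ gives $\nu=0$. Some representable task is never solved.

**A singular layer with fast adaptation.** Let $\min(r,d)>4K$. Give $W_2$ exactly $K$ equal singular values, and give $W_1$ exactly $4K$ equal nonzero singular values. Then $\kappa_1=\infty$, but $\nu\ge1/(2\sqrt K)$.

**Tightness for individual tasks.** Let $\bar W\in\mathcal M$ have no mass in $\mathcal U$. Let $\Xi\in\mathcal M$ have all its mass in $\mathcal U$ and satisfy $\nu(\Xi)>0$. When $\dim\mathcal U\ge d+K$, we may take $\Xi_1$ and $\Xi_2^\top$ to be scaled isometries with orthogonal ranges. Set $W^\varepsilon=\sqrt{1-\varepsilon^2}\,\bar W+\varepsilon\Xi$. Then $M_{\mathcal U}(W^\varepsilon)=2\varepsilon^2$, and projecting onto $\mathcal U$ gives $\nu(W^\varepsilon)\ge\varepsilon\nu(\Xi)$. For bounded inputs, every task satisfying (H) thus takes time $\Theta(\log(1/\varepsilon))$. The logarithm in the earlier theorem cannot be improved.

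**Practical layer shapes.** The MNIST experiments of Kastner et al. use $(d,r,K)=(784,256,10)$ and $c=2$. For a linear network with these values, $\nu_c>0.15$.

## 7 Related Work

The model, the subspace mass and SingularClip are due to Kastner et al. (2026), and Proposition 4.3(a) refines their Grönwall argument. Rosseau et al. (2026) connect plasticity with dynamical isometry. Wang et al. (2026) show that favorable rank diagnostics do not guarantee trainability. Our theorem gives a label-free diagnostic that does determine worst-case trainability in the linear model. Zhao et al. (2026) obtain a gradient-flow recovery time linear in the pretraining time for a two-unit ReLU network, a conclusion of the same form as Corollary 4.4.

The closest antecedent of $\nu$ is the imbalance level of Min et al. (2021). After centering the second layer, the two quantities are positive on the same set (see the remark after Lemma A.3). They prove sufficiency of this condition for the unconstrained squared loss. For the projected cross-entropy flow, we prove necessity and sufficiency, with a logarithmic time bound. Zhang and Peyré (2026) also establish global exponential convergence results for two-layer linear networks. Arora et al. (2019) construct particular initializations and targets on which training fails, and Nurisso et al. (2024) find topological obstructions for shallow ReLU networks. For deeper networks with small layers, escape times follow power laws (Jacot et al., 2021; Rawal and DeWeese, 2026).

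Our upper bound uses two classical ideas. Lemma A.4 is a Chetaev-type instability argument. Lemma A.5 is the valley-line method of D'Acunto and Kurdyka (2006), which builds on Kurdyka (1998), applied to the family of all teachers.

## 8 Conclusion

The cancellation gap determines the worst-case adaptation time of the two-layer linear model up to constant factors. Training with an active norm constraint closes the gap, and clipping reopens it under a sharp condition on the layer shapes.

The upper bound needs bounded inputs, and our proof gives no effective value for $C_\delta$. The slow teacher in Theorem 4.2(i) is obtained nonconstructively and may be atypical. We do not treat nonlinear networks, greater depth or finite step sizes.

# Appendices

- Appendix A develops the dynamics and proves the results of Section 4.
- Appendix B proves Proposition 5.1.

## A Theoretical Results

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Singular values are listed in decreasing order and padded with zeros. Let the columns of $Q\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $N=d+K-1$.

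**Reduced loss.** The centered end-to-end matrix $Z=Q^\top W_2W_1$ lies in
$$
\mathcal B=\{Z\in\mathbb R^{(K-1)\times d}:\|Z\|_{\rm nuc}\le1\}.
$$
Adding a multiple of $\mathbf 1$ to the logits does not change the loss. Hence $L(W)=\ell(Z)$, where
$$
\ell(Z)=\psi(Z)-\langle C,Z\rangle,\qquad \psi(Z)=\mathbb E\log\sum_{k}e^{(QZx)_k},\qquad C=Q^\top\mathbb E[p^*(x)x^\top].
$$
The teacher enters only through $C$, and $\|C\|_F\le\mathbb E\|x\|$. Write $G=\nabla\ell(Z)$ and $\ell^*=\min_{\mathcal B}\ell\le\min_{\mathcal M}L$.

**Lemma A.1.** *The function $\psi$ is $C^2$, and there is $\mu>0$ such that $\mu I\preceq\nabla^2\psi\preceq\|\Sigma\|I$ on $\mathcal B$. For every teacher, $\|G\|\le\Lambda$. If $x$ is bounded, then $\psi$ is real analytic.*

*Proof.* We have $\nabla^2\psi(Z)[Y,Y]=\mathbb E\,\mathrm{Var}_k[(QYx)_k]$, where $k$ is drawn from $\mathrm{softmax}(QZx)$. The variance is at most $\|Yx\|^2$. This gives the upper bound and, by dominated convergence, $C^2$ regularity.

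The variance is positive whenever $Yx\ne0$, since $QYx$ is then a nonzero vector orthogonal to $\mathbf 1$. For $Y\neq0$ this has positive probability, because $\Sigma\succ0$. Compactness of $\mathcal B$ gives $\mu$.

Next, $G=Q^\top\mathbb E[(\mathrm{softmax}(QZx)-p^*(x))x^\top]$, and two probability vectors are at distance at most $\sqrt2$. Thus $\|Gv\|\le\sqrt2\,\mathbb E|v^\top x|$ for every $v$.

Finally, suppose $\|x\|\le R$. For complex $Z$ with $\|\mathrm{Im}\,Z\|<\pi/(4R)$, every term $e^{(QZx)_k}$ has positive real part. The principal logarithm of their sum is holomorphic in $Z$ and locally bounded, uniformly in $x$. Its expectation is therefore holomorphic. ∎

The flow exists for all time because $\mathcal M$ is compact. The loss is nonincreasing along it, and it depends continuously on $C$.

### A.1 Linear Form of the Dynamics

Define
$$
\Theta=\begin{pmatrix}W_1^\top\\ Q^\top W_2\end{pmatrix}\in\mathbb R^{N\times r},\qquad \alpha=\langle G,Z\rangle,\qquad B=\begin{pmatrix}\alpha I&-G^\top\\-G&\alpha I\end{pmatrix}.
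$$
Call $z=(v,u)\in\mathbb R^d\times\mathbb R^{K-1}$ *null* if $\|v\|=\|u\|$. Since $\Theta^\top z=W_1v+W_2^\top Qu$, every nonzero null vector satisfies
$$
\nu(W)\ \le\ \frac{\sqrt2\,\|\Theta^\top z\|}{\|z\|}\ \le\ 2, \tag{1}
$$
and the first inequality is an equality for some null $z$.

**Lemma A.2.** *Along the flow, $\dot\Theta=B\Theta$ and $\frac{d}{dt}W_2^\top\mathbf 1=\alpha W_2^\top\mathbf 1$. Moreover, $|\alpha|\le\Lambda$ and $\|B\|\le2\Lambda$. The extreme eigenvalues of $B$ are $\alpha\pm\|G\|$, each has a null eigenvector, and*
$$
\lambda_{\max}(B)\ge\ell(Z)-\ell^*. \tag{2}
$$

*Proof.* The gradients are $\nabla_{W_1}L=W_2^\top QG$ and $\nabla_{W_2}L=QGW_1^\top$. Each has inner product $\alpha$ with its own layer. This gives both differential equations, using $Q^\top\mathbf 1=0$.

Since $Z\in\mathcal B$, we have $|\alpha|\le\|G\|\le\Lambda$. The eigenvalues of $B$ are $\alpha\pm\sigma_j(G)$ for $j\le\min(d,K-1)$, with all remaining ones equal to $\alpha$. If $u,v$ are top singular vectors of $G$, then $(v,\mp u)$ is a null eigenvector for $\alpha\pm\|G\|$. Finally, convexity gives
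$$
\ell(Z)-\ell^*\le\max_{Y\in\mathcal B}\langle G,Z-Y\rangle=\alpha+\|G\|. \qquad ∎
$$

**Lemma A.3 (Transport).** *Let $z$ solve $\dot z=-B(t)z$. Then $\Theta(t)^\top z(t)$ is constant. If $z$ is null at one time, it is null at all times. For all $s,t\ge0$,*
$$
\|z(t)\|\ge e^{-2\Lambda|t-s|}\|z(s)\|,\qquad \nu(W(t))\ge e^{-2\Lambda t}\nu(W(0)).
$$

*Proof.* Since $B$ is symmetric, $\frac d{dt}\Theta^\top z=\Theta^\top Bz-\Theta^\top Bz=0$. For $z=(v,u)$, we have $\dot v=-\alpha v+G^\top u$ and $\dot u=-\alpha u+Gv$. Therefore
$$
\frac d{dt}\big(\|v\|^2-\|u\|^2\big)=-2\alpha\big(\|v\|^2-\|u\|^2\big),
$$
so null vectors stay null. The norm bound follows from $\|B\|\le2\Lambda$.

For the last claim, choose a null $z(t)$ of norm $\sqrt2$ attaining the gap at time $t$, and solve backward. By (1),
$$
\nu(W(t))=\|\Theta(0)^\top z(0)\|\ge\nu(W(0))\,\|z(0)\|/\sqrt2\ge e^{-2\Lambda t}\nu(W(0)). \qquad ∎
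$$

**Remark.** Let $J=\mathrm{diag}(I_d,-I_{K-1})$. The gap is positive exactly when $J$ is definite on $\ker\Theta^\top$. Taking $J$-orthogonal complements, this says that the imbalance $\Theta^\top J\Theta$ has $d$ positive or $K-1$ negative eigenvalues. This is the condition of Min et al. (2021). We do not use it below.

### A.2 Instability and Trajectory Length

We first show that an expanding direction survives a small time-dependent perturbation. No eigenvalue gap is assumed.

**Lemma A.4.** *Let $B_0$ be a symmetric $N\times N$ matrix with $\lambda=\lambda_{\max}(B_0)\ge\eta>0$. Let $E(t)$ be continuous with $\|E(t)\|\le\eta/(4N)$. If $\dot y=(B_0+E(t))y$ and $y(0)$ is a top eigenvector of $B_0$, then*
$$
\|y(t)\|\ge e^{\eta t/2}\|y(0)\|\qquad(t\ge0).
$$

*Proof.* Divide $(\eta/2,\eta)$ into $N$ disjoint open intervals of length $\eta/(2N)$. At most $N-1$ eigenvalues lie below $\eta$, so one of these intervals contains none. Let $\gamma$ be its midpoint and set $S=B_0-\gamma I$. Then $\|Sy\|\ge\frac{\eta}{4N}\|y\|\ge\|Ey\|$ for all $y$.

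The function $V=y^\top Sy$ satisfies
$$
\dot V=2\gamma V+2\|Sy\|^2+2\langle Sy,Ey\rangle\ge2\gamma V.
$$
Hence
$$
(\lambda-\gamma)\|y(t)\|^2\ge V(t)\ge e^{2\gamma t}(\lambda-\gamma)\|y(0)\|^2.
$$
The claim follows since $\eta/2<\gamma<\lambda$. ∎

The next lemma uses the following standard facts about the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996; van den Dries, 1998).

1. Semialgebraic sets are definable, as are restrictions of real analytic functions to compact boxes. First-order constructions preserve definability.
2. A definable family of nonempty sets has a definable selection.
3. Let $f(c,s)$ be a definable real function whose domain in $s$ is an interval for each parameter $c$. There is $n_0$, independent of $c$, such that removing at most $n_0$ points splits this interval into open intervals on which $f(c,\cdot)$ is $C^1$ and monotone or constant.

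**Lemma A.5.** *Suppose $x$ is bounded. There is $V_0<\infty$, depending only on $K$ and the law of $x$, such that*
$$
\int_0^\infty\|\dot B(t)\|\,dt\le V_0
$$
*for every width, initialization and teacher.*

*Proof.* **1. Reduction to one width.** The columns of $W_1(0)$ and $W_2(0)^\top$ span a hidden subspace of dimension at most $d+K$. By Lemma A.2, the columns of $W_1(t)$ and $W_2(t)^\top$ stay in this subspace. The flow commutes with rotating the hidden space and with appending zero hidden units. These operations leave $Z$ and $B$ unchanged, so we may assume $r=d+K$.

**2. A comparison curve.** Let $C$ range over the ball $\|C\|_F\le\mathbb E\|x\|$. Write $L_C$ for the corresponding loss and $g_C$ for its gradient on $\mathcal M$. Both are definable jointly in $(C,W)$, by Lemma A.1.

For each $s$ in the interval $L_C(\mathcal M)$, choose a point $\gamma_C(s)$ that minimizes $\|g_C\|$ on the compact level set $\{L_C=s\}$. By fact 2, this choice can be made definably in $(C,s)$. The curve $\gamma_C$ has $(d+K)^2$ coordinates, each taking values in $[-1,1]$. Fact 3 therefore gives
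$$
\int\|\gamma_C'(s)\|\,ds\le R_0
$$
for a constant $R_0$ independent of $C$. The integral omits the finitely many points at which $\gamma_C$ is not $C^1$. Away from those points, differentiating $L_C(\gamma_C(s))=s$ gives
$$
1\le\|g_C(\gamma_C(s))\|\,\|\gamma_C'(s)\|.
$$

**3. Length of a trajectory.** On a nonconstant trajectory the gradient never vanishes, so we may parametrize it by $s=L_C(W(t))$. The minimizing property of $\gamma_C(s)$ yields
$$
\int_0^\infty\|\dot W\|\,dt=\int\frac{ds}{\|g_C(W(t(s)))\|}\le\int\frac{ds}{\|g_C(\gamma_C(s))\|}\le R_0 .
$$
Here $\|\dot W\|$ is the Euclidean norm of the pair of layers.

**4. Variation of $B$.** We have $\|\dot Z\|_F\le\sqrt2\|\dot W\|$, $\|\dot G\|_F\le\|\Sigma\|\|\dot Z\|_F$ and $\|G\|_F\le\sqrt d\,\Lambda$. Therefore
$$
\|\dot B\|\le|\dot\alpha|+\|\dot G\|\le\sqrt2\,\big(2\|\Sigma\|+\sqrt d\,\Lambda\big)\|\dot W\|.
$$
Integrating proves the lemma. ∎

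### A.3 Proof of Theorem 4.2

Write $\nu_0=\nu(W(0))$.

**Part (i).** We take $\delta_0=\mu/32$. Fix a time $T\ge0$, and a null vector $z_0$ with $\|z_0\|=\sqrt2$ and $\|\Theta(0)^\top z_0\|=\nu_0$.

For $Y\in\mathcal B$, consider the teacher $\mathrm{softmax}(QYx)$. It has $C=\nabla\psi(Y)$, so its loss $\ell_Y$ satisfies
$$
\ell_Y(Z)-\ell_Y(Y)\ge\tfrac\mu2\|Z-Y\|_F^2\qquad(Z\in\mathcal B). \tag{3}
$$
Run the flow with this teacher, together with $\dot z=-Bz$ started from $z_0$. By Lemma A.3,
$$
z(T)=\rho_Y\,(v_Y,u_Y),\qquad\|v_Y\|=\|u_Y\|=1,\qquad\rho_Y\ge e^{-2\Lambda T}.
$$
Solutions depend continuously on $Y$. Thus $Y\mapsto u_Yv_Y^\top$ is a continuous map from the compact convex set $\mathcal B$ to itself. Brouwer's theorem gives a fixed point $Y=uv^\top$, where $u=u_Y$ and $v=v_Y$.

For this teacher, set $a=W_1(T)v$ and $b=W_2(T)^\top Qu$. Conservation of $\Theta^\top z$ gives $\rho_Y\|a+b\|=\nu_0$. Hence
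$$
\langle Z(T),Y\rangle=\langle a,b\rangle\le\tfrac14\|a+b\|^2\le\tfrac14\nu_0^2e^{4\Lambda T}.
$$
Suppose $\nu_0^2e^{4\Lambda T}\le3$. Since $\|Y\|_F=1$, we obtain
$$
\|Z(T)-Y\|_F\ge\langle Y-Z(T),Y\rangle\ge\tfrac14 .
$$
The network represents $Y$ exactly, using $W_1=hv^\top$ and $W_2=Quh^\top$ for any unit vector $h$. So $\min_{\mathcal M}L=\ell_Y(Y)$. By (3) and monotonicity of the loss, the excess loss is at least $\mu/32$ throughout $[0,T]$.

If $\nu_0>0$, take $T=\frac1{4\Lambda}\log(3/\nu_0^2)$. This proves the claim, with $Qu$ as the class contrast.

If $\nu_0=0$, apply the construction with $T=1,2,\dots$ to obtain $Y_1,Y_2,\dots$. A subsequence converges to a rank-one matrix $Y$ of unit norm. At any fixed time, the excess loss for $Y_j$ is at least $\mu/32$ for all large $j$. By continuity, the same holds for $Y$. This teacher is never solved.

**Part (ii).** We may assume $\nu_0>0$. Let $T$ be any time at which $\ell(Z(T))>\ell^*+\delta$. By monotonicity and (2), $\lambda_{\max}(B(t))>\delta$ throughout $[0,T]$.

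Put $n=\lfloor4NV_0/\delta\rfloor+1$. By Lemma A.5, we can divide $[0,T]$ into at most $n$ intervals, on each of which $\int\|\dot B\|\le\delta/(4N)$. Fix one such interval $[s,t]$.

Let $z$ solve $\dot z=-Bz$ on $[s,t]$, with terminal value $z(t)$ equal to a null top eigenvector of $B(s)$ of norm $\sqrt2$. The reversed curve $y(\xi)=z(t-\xi)$ solves $y'=B(t-\xi)y$. Lemma A.4, with $B_0=B(s)$ and $\eta=\delta$, gives
$$
\|z(s)\|\ge\sqrt2\,e^{\delta(t-s)/2}.
$$
The vector $z(s)$ is null. By (1) and Lemma A.3,
$$
\nu(W(s))\,e^{\delta(t-s)/2}\le\|\Theta(s)^\top z(s)\|=\|\Theta(t)^\top z(t)\|\le2 .
$$

Define $\phi(\xi)=\log(2/\nu_0)+2\Lambda\xi$. Lemma A.3 gives $\log(2/\nu(W(s)))\le\phi(s)$, so $t-s\le2\phi(s)/\delta$. It follows that
$$
\phi(t)\le(1+4\Lambda/\delta)\,\phi(s).
$$
Iterating over the intervals yields
$$
T\le\frac{\phi(T)}{2\Lambda}\le\frac{(1+4\Lambda/\delta)^n}{2\Lambda}\,\log\frac2{\nu_0}.
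$$
Since $\nu_0\le\sqrt2$, we have $2/\nu_0\le3/\nu_0^2$. Take $C_\delta=(1+4\Lambda/\delta)^n/(2\Lambda)$. By continuity, the loss is at most $\ell^*+\delta$ from time $C_\delta\log(3/\nu_0^2)$ onward. Since $\ell^*\le\min_{\mathcal M}L$, the task is solved by that time. ∎

### A.4 Proof of Proposition 4.3

**(a)** We have $M_{\mathcal U}=\|\Theta P\|_F^2+\|PW_2^\top\mathbf 1\|^2/K$. By Lemma A.2, $\frac d{dt}\Theta P=B\Theta P$, and the vector in the second term evolves at rate $\alpha$. Therefore $\dot M_{\mathcal U}\le4\Lambda M_{\mathcal U}$. Grönwall's inequality and (H) give the claim.

**(b)** Let $n=\min(d,K-1)$. We first show that $\dim\mathcal U^\perp<n$. Suppose instead that $\mathcal U^\perp$ contains orthonormal vectors $h_1,\dots,h_n$. Write the centered matrix of a minimizer of $L$ as $Z=\sum_{j\le n}\sigma_ju_jv_j^\top$, and put $s=\sum_j\sigma_j\le1$. If $s>0$, define
$$
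W_1'=\sum_j\sqrt{\sigma_j/s}\;h_jv_j^\top,\qquad W_2'=\sum_j\sqrt{s\sigma_j}\;Qu_jh_j^\top+\sqrt{(1-s^2)/K}\;\mathbf 1h_1^\top .
$$
If $s=0$, use the same $W_2'$ and take $W_1'=h_1v_1^\top$. In either case $W'\in\mathcal M$ has centered matrix $Z$ and $M_{\mathcal U}(W')=0$. This contradicts (H).

Now consider the vectors $(w,w)$ with $w\in\mathbb R^n$, where the two components are padded with zeros to lengths $d$ and $K-1$. They form an $n$-dimensional space of null vectors. Since $\dim\mathcal U^\perp<n$, some nonzero $z$ in this space has $\Theta^\top z\in\mathcal U$. By (1),
$$
\nu(W)\le\sqrt2\,\|P\Theta^\top z\|/\|z\|\le\sqrt{2M_{\mathcal U}(W)} .
$$

**(c)** Both $W_1$ and $W_2^\top Q$ have operator norm at most one. Hence there are unit vectors $v,u$ with $\|W_1v\|\le1/\kappa_1$ and $\|W_2^\top Qu\|\le1/\kappa_2$. Apply the triangle inequality, and then Theorem 4.2(i). ∎

### A.5 Proof of Corollary 4.4

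**Upper bounds.** Lemma A.3 gives $\nu(W(\tau))\ge e^{-2\Lambda\tau}\nu(W(0))$. By Theorem 4.2(ii), every new task is solved in time $O(\tau)$.

**Limit on the first task.** The proof of Theorem 4.2(ii) applies to every accuracy, so $\ell(Z(t))\to\ell^*$. By strong convexity, $Z(t)$ converges to the minimizer $Z_\infty$ over $\mathcal B$. Hence $G(t)\to G_\infty$ and $B(t)\to B_\infty$. By assumption, $g=\|G_\infty\|>0$. Optimality of $Z_\infty$ gives $\langle G_\infty,Z_\infty\rangle=-g$.

It follows that $B_\infty$ has smallest eigenvalue $-2g$, with a null eigenvector. It has exactly $k$ zero eigenvalues, and all its other eigenvalues are negative.

**The worst task.** Choose $s$ such that $\|B(t)-B_\infty\|\le g/(2N)$ for $t\ge s$. Start $\dot z=-Bz$ at time $s$ from that null eigenvector, scaled to norm $\sqrt2$. Lemma A.4, with $B_0=-B_\infty$ and $\eta=2g$, gives $\|z(\tau)\|\ge\sqrt2\,e^{g(\tau-s)}$. By (1) and conservation of $\Theta^\top z$,
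$$
\nu(W(\tau))\le2e^{-g(\tau-s)}.
$$
Theorem 4.2(i) now gives $T^*_\delta(W(\tau))=\Omega(\tau)$.

**Tasks of higher rank.** Since $N\ge2k\ge k+1$, the largest $k+1$ eigenvalues of $B_\infty$ have negative sum. For some $\gamma>0$, the corresponding sum for $B(t)$ is at most $-\gamma$ at all large times. The exterior power $\wedge^{k+1}\Theta$ solves a linear equation whose generator is symmetric and has this sum as its largest eigenvalue. Therefore
$$
\sigma_{k+1}(\Theta(\tau))^{k+1}\le\|\wedge^{k+1}\Theta(\tau)\|=O(e^{-\gamma\tau}).
$$

Now train on the new task from time $\tau$. Its solution set is compact, so all solutions satisfy $\sigma_{k+1}(Z)\ge m'$ for some $m'>0$. The solution operator of $\dot\Theta=B\Theta$ over a time $t$ has norm at most $e^{2\Lambda t}$. Hence
$$
\sigma_{k+1}(Z(\tau+t))\le\sigma_{k+1}(W_1(\tau+t))\le\sigma_{k+1}(\Theta(\tau+t))\le e^{2\Lambda t}\sigma_{k+1}(\Theta(\tau)).
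$$
Reaching $m'$ requires $t\ge\gamma\tau/(2\Lambda(k+1))-O(1)$. ∎

## B Proofs for SingularClip

*Proof of Proposition 5.1.* The singular values $\sigma_j$ of each layer satisfy $\sum_j\sigma_j^2=1$. Clipping therefore replaces them by $s_j=\max(\sigma_j,1/c)\in[1/c,1]$.

For the layer with $p$ singular values, the largest one after rescaling satisfies
$$
\frac{s_1^2}{\sum_js_j^2}\le\frac{s_1^2}{s_1^2+(p-1)/c^2}\le\frac1{1+(p-1)/c^2}.
$$
For the layer with $q$ singular values, the sum $\sum_j\max(\sigma_j^2,c^{-2})$ is a convex function of $(\sigma_j^2)_j$ on the simplex. It is thus at most its value $1+(q-1)/c^2$ at a vertex. The smallest singular value after rescaling therefore satisfies
$$
\frac{s_q^2}{\sum_js_j^2}\ge\frac1{c^2+q-1}.
$$

Suppose $\nu_c>0$. Then $q<p\le r$. Whichever of $\widehat W_1$ and $\widehat W_2^\top$ has $q$ singular values consequently has exactly $q$ columns. It maps every unit vector to a vector of norm at least $(c^2+q-1)^{-1/2}$. The other matrix has operator norm at most $(1+(p-1)/c^2)^{-1/2}$. The reverse triangle inequality gives $\nu(\widehat W)\ge\nu_c$.

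Now suppose $\nu_c<0$ and $q\ge2$. In both layers, interpolate the squared singular values linearly from the uniform vector to $(1,0,\dots,0)$. After clipping and rescaling, subtract the largest singular value of the $p$-layer from the smallest singular value of the $q$-layer. This difference is continuous. It starts at $q^{-1/2}-p^{-1/2}\ge0$ and ends at $\nu_c<0$. It therefore vanishes at a point before the end, where both layers still have full rank.

At that point, call the common singular value $s$. Choose the singular vectors so that these two values share a hidden singular vector $h$, and so that the corresponding output singular vector $u$ is orthogonal to $\mathbf 1$. Let $v$ be the corresponding input singular vector. Then $\widehat W_1v=sh=\widehat W_2^\top u$, and the pair $(v,-u)$ shows that $\nu(\widehat W)=0$. ∎
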